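# The K Best Solutions of an M-Convex Resource Allocation Problem in O(n² + K log⁴ K) Comparisons, Given the Best One

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A deterministic algorithm is given for listing, in order, the $K$ best solutions of an integer resource allocation problem whose objective is an arbitrary M-convex function of $n$ variables. The function need not be separable and is accessed only by comparing two allocations. Given a best solution, the algorithm makes $O(n^2+K\log^4K)$ comparisons and uses $O(n^2+K\log^6K)$ further time. Each allocation is represented by its difference from the best one. Both bounds are optimal up to the logarithmic factors, whereas the usual partition method evaluates the objective $O(n^2)$ times for each solution. The algorithm rests on a structural theorem: the ordered list of the first $k$ solutions, without their objective values, determines $O(k\log^4k)$ vectors such that the next solution is either one of them or a neighbor of the best solution.

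**KEY WORDS AND PHRASES:** resource allocation problem, K best solutions, M-convex function, valuated matroid, gross substitutes, computational complexity

## 1. Introduction

We study the resource allocation problem

$$P:\quad \text{minimize } f(x)\quad\text{subject to}\quad \sum_{i=1}^n x_i=N,\quad x_i\text{ nonnegative integers}. \tag{1.1}$$

The function $f$ may take the value $+\infty$, and we put $f=+\infty$ on integer vectors that violate the constraints. A vector with a finite value is *feasible*. Let $e_i$ be the $i$th unit vector. Our only assumption is that $f$ is *M-convex* [14]: for any feasible $x,x'$ and any $i$ with $x_i>x'_i$, there is a $j$ with $x_j<x'_j$ such that

$$f(x)+f(x')\ \ge\ f(x-e_i+e_j)+f(x'+e_i-e_j). \tag{1.2}$$

Sums of convex functions of one variable satisfy (1.2), also under nested, tree, or general polymatroid constraints. So do many nonseparable objectives. Examples are laminar convex functions, the minimum cost of delivering $x$ through a network with convex arc costs [14], and valuated matroids [2]. After a change of sign and the addition of a slack variable, gross substitutes valuations are further examples [9]. Starting from a feasible vector, an optimal solution $x^1$ can be found with a number of evaluations polynomial in $n$ and $\log N$ [16].

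The *ranking problem* asks for distinct feasible vectors $x^1,x^2,\dots,x^K$, each minimizing $f$ among those not yet listed. Katoh, Ibaraki, and Mine [12] studied it for separable convex $f$, as a way of meeting side constraints omitted from the model. They showed that, under any bounds on the variables, a second best solution arises from a best one by moving a single unit. Together with Lawler's partition of the solution space [13], this gave them $O(\log K+\sqrt{n\log n})$ time per solution.

The same exchange property underlies the ranking of spanning trees [6, 10] and matroid bases [11]. Logarithmic or smaller cost per solution is known for paths [3] and for problems on graphs of bounded treewidth [5]; see the survey [4]. All of these methods use the fact that the objective is a sum of known terms.

The exchange property of [12] holds for every M-convex function, so the partition method still applies. Without separability, however, one exchange may alter the costs of all $n(n-1)$ exchanges. Evaluating them again in each subproblem takes $O(Kn^2)$ evaluations in total, and we know of no better published bound for general M-convex functions. This raises the question whether fast ranking needs separability, or whether the exchange inequality (1.2) suffices.

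We show that (1.2) suffices, and that the values of $f$ are not even needed. A *comparison* of two vectors reports which of them are feasible and, if both are, whether the first value is smaller than, equal to, or larger than the second. It can be simulated by two evaluations. Our results are as follows.

1. Under a fixed rule for ties, the sequence $x^1,\dots,x^k$ determines a set of $O(k\log^4k)$ *candidates*. This set contains $x^{k+1}$ unless $x^{k+1}$ is one exchange away from $x^1$. The bound is independent of $n$, $N$, and $f$ (Theorem 4.5).
2. Given $x^1$, the $K$ best solutions can be listed with $O(n^2+K\log^4K)$ comparisons and $O(n^2+K\log^6K)$ further time (Theorem 5.2). The term $n^2$ pays for a single inspection of the neighbors of $x^1$.
3. In the worst case $\Omega(n^2+K)$ comparisons or evaluations are necessary. If only the exchange property of [12] is assumed in place of (1.2), then $\Omega(Kn)$ may be necessary (Section 6.1).

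Vectors are output, and passed to comparisons, as lists of the components in which they differ from $x^1$. These lists have length $O(\log K)$. Time is measured on a unit-cost random access machine, and $\log k$ means $\max(1,\log_2k)$.

The algorithm does not partition the solution space. Instead, each solution inherits promising exchanges from one or two better solutions next to it. The difficulty is that (1.2) gives only a lower bound on the cost of two exchanges made together. Two cheap exchanges may be expensive or infeasible in combination, and the number of such failures must be bounded. We do so by the choice of the solutions from which exchanges are inherited, and by showing that two failures of a certain kind force a success nearby (Lemma 4.1). Two familiar devices are also used: bounding the branching by ordering siblings, as in [3], and advancing along the frontier of a sorted matrix, as in selection from $X+Y$ (see [7]).

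Section 2 collects the consequences of (1.2) that we need. Section 3 defines the candidates and counts them, and Section 4 proves that they contain the next solution. Section 5 describes the implementation. Section 6 treats lower bounds and special cases.

## 2. Definitions and Basic Properties

We move $x^1$ to the origin and remove ties by putting

$$g(y)=f(x^1+y)+\varepsilon\|y\|_1+\sum_{i=1}^n\varepsilon^{i+1}y_i. \tag{2.1}$$

There are finitely many feasible vectors. Hence, for small $\varepsilon>0$, the function $g$ orders them first by $f$, then by $\|y\|_1$, and then lexicographically. This order can be decided by one comparison, without knowing $\varepsilon$.

Adding a convex function of one variable preserves (1.2), so $g$ is M-convex. From now on a *solution* is a vector $y$ with $g(y)<\infty$, and *better* refers to $g$. Distinct solutions have distinct values. We denote them, in increasing order, by $y^1=0,y^2,y^3,\dots$, and put $x^k=x^1+y^k$.

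Write $\operatorname{supp}^+y=\{i:y_i>0\}$ and $\operatorname{supp}^-y=\{j:y_j<0\}$. The components of a solution sum to zero, and its *level* is $\|y\|_1/2$. Put

$$[i,j]=e_i-e_j.$$

For $i\ne j$ this vector is called an *exchange*. It is *outward at* $y$ if $y_i\ge0\ge y_j$. In that case $y$ is an *inner neighbor* of $y+[i,j]$. Thus the inner neighbors of $v$ are the vectors $v-[i,j]$ with $v_i>0>v_j$. An inner neighbor of a solution may be worse than that solution, or infeasible.

The following three lemmas are elementary consequences of (1.2). The first and the third are standard [2, 14].

**LEMMA 2.1.** *Let $v$ be a solution. For each $i\in\operatorname{supp}^+v$ there is a $j\in\operatorname{supp}^-v$ with $g(v-[i,j])<g(v)$. Likewise, for each $j\in\operatorname{supp}^-v$ there is such an $i\in\operatorname{supp}^+v$.*

PROOF. Apply (1.2) to the pair $(v,0)$ and the index $i$, or to the pair $(0,v)$ and the index $j$. This gives $g(v)+g(0)\ge g(v-[i,j])+g([i,j])$, and $g([i,j])>g(0)$. □

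**LEMMA 2.2.** *Each of $\operatorname{supp}^+y^k$ and $\operatorname{supp}^-y^k$ has at most $\log_2k$ elements.*

PROOF. Let $X\subseteq\operatorname{supp}^+y^k$. Use Lemma 2.1 repeatedly to reduce the positive components outside $X$ to zero. No new positive component appears. We obtain a solution, no worse than $y^k$, whose positive support is exactly $X$. Different sets $X$ give different solutions, so there are at most $k$ such sets. The negative support is treated in the same way. □

**LEMMA 2.3.** *Let $p$ be an integer vector and let $a,b,i,j$ be indices, not necessarily distinct. Put*

$$\begin{aligned}
\sigma_0&=g(p)+g(p+[a,b]+[i,j]),\\
\sigma_1&=g(p+[a,b])+g(p+[i,j]),\\
\sigma_2&=g(p+[i,b])+g(p+[a,j]).
\end{aligned} \tag{2.2}$$

*None of these three sums is strictly smaller than both of the others. In particular, $\sigma_1<\sigma_0$ implies $\sigma_2=\sigma_1$.*

PROOF. Let $r=p-e_b-e_j$. The three sums have the form

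$$g(r+e_\alpha+e_\beta)+g(r+e_\gamma+e_\delta)$$

and correspond to the three ways of splitting $a,b,i,j$ into two pairs. Consider one with a finite value. If its pairs share an index, another splitting gives the same sum. Otherwise, apply (1.2) to the two vectors and the index $\alpha$. This produces another splitting whose sum is no larger. □

Note that $\sigma_1=\sigma_2$ holds identically if $i=a$ or $j=b$.

## 3. The Outline of the Algorithm

Suppose that $S=\{y^1,\dots,y^k\}$ has been listed, and put $h=\log k$. We define a set $C_k$ of candidates from the sequence $y^1,\dots,y^k$ alone. The algorithm takes as $y^{k+1}$ the best unlisted solution that lies in $C_k$ or has level one.

### 3.1 Lists, leaders, and parents

Process the members $v$ of $S$ from best to worst.

- For each $i\in\operatorname{supp}^+v$, append $i$ to a list named $A(v-e_i)$.
- For each $j\in\operatorname{supp}^-v$, append $j$ to a list named $B(v+e_j)$.

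These entries are said to *represent* $v$. Thus $A(z)$ consists of the indices $i$ with $z_i\ge0$ and $z+e_i\in S$, in increasing order of $g(z+e_i)$. Similarly, $B(z)$ consists of the indices $j$ with $z_j\le0$ and $z-e_j\in S$, in increasing order of $g(z-e_j)$. By Lemma 2.2, a member of $S$ is represented in at most $2h$ lists.

A nonzero $y\in S$ is a *leader* if every entry representing it is first in its list. Each nonzero $y\in S$ receives one or two *parents*.

- If $y$ is not a leader, choose by a fixed rule a list in which its entry is not first. The parents of $y$ are the solutions represented by the two immediately preceding entries. If the entry of $y$ is second, there is only one parent.
- If $y$ is a leader, its parent is its best inner neighbor. By Lemma 2.1 this neighbor belongs to $S$ and is better than $y$.

In all cases a parent $p$ of $y$ satisfies $g(p)<g(y)$, and $y=p+[a,b]$ for some exchange $[a,b]$.

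Let $D(w)$ be the list of the leaders with parent $w$, from best to worst. Its members have the form $w+[a,b]$ with $[a,b]$ outward at $w$.

**LEMMA 3.1.** *If $w+[a,b]$ and $w+[a',b']$ are distinct members of $D(w)$, then $a\ne a'$ and $b\ne b'$.*

PROOF. If $a=a'$, both are represented in $B(w+e_a)$. If $b=b'$, both are represented in $A(w-e_b)$. Only one of them can be first in such a list. □

### 3.2 Marks

The *heirs* of $p\in S$ are $p$ itself, the nonleaders having $p$ as a parent, and the first six members of $D(p)$. Here and below, fewer members are taken if a list is too short. Each list in which $p$ is represented supplies at most two nonleader heirs. Hence $p$ has at most $4h+7$ heirs.

A *mark* is a pair $(y,q)$, with $y\in S$ and $q$ an exchange, produced by one of the following rules.

**(R1)** If $p\in S$, $q$ is outward at $p$, and $p+q\in S$, then $(y,q)$ is a mark for every heir $y$ of $p$.

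**(R2)** If a list $A(z)$ or $B(z)$ represents the solutions $s_1,s_2,\dots,s_m$ in this order, then $(s_2,\,s_l-s_1)$ is a mark for $2\le l\le m$.

**(R3)** Let $v\in S$, $a,i\in\operatorname{supp}^+v$, and $b,j\in\operatorname{supp}^-v$, where $a=i$ and $b=j$ are allowed. Put $w=v-[a,b]-[i,j]$. Suppose that $D(w)$ has a member of the form $w+[a,b']$, which is unique by Lemma 3.1. Then $(y,[i,j])$ is a mark for each of the six members $y$ that immediately follow it in $D(w)$.

### 3.3 Candidates

For a nonzero $y\in S$ and a parent $p$ of $y$, write $y=p+[a,b]$ and put

$$I(y,p)=A(y-e_a),\qquad J(y,p)=B(y+e_b). \tag{3.1}$$

An entry $i$ of $I(y,p)$ represents $p+[i,b]$, and an entry $j$ of $J(y,p)$ represents $p+[a,j]$. These are the two vectors that occur in $\sigma_2$.

The set $C_k$ consists of the following vectors.

**(C1)** The vector $y+q$, for every mark $(y,q)$.

**(C2)** For every mark $(y,[i,j])$ and every parent $p$ of $y$:

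- if $i$ occurs in $I(y,p)$, the vectors $y+[i',j]$ for the four entries $i'$ that immediately follow it;
- if $j$ occurs in $J(y,p)$, the vectors $y+[i,j']$ for the four entries $j'$ that immediately follow it.

**(C3)** For every nonzero $y\in S$ and every parent $p$ of $y$, the vectors $y+[i,j]$ with $i$ among the first four entries of $I(y,p)$ and $j$ among the first four entries of $J(y,p)$.

A candidate may be infeasible or already listed.

**LEMMA 3.2.** *We have $C_1\subseteq C_2\subseteq\cdots$. At stage $k$ the rules produce $O(k\log^4k)$ marks and candidates, even when repetitions are counted.*

PROOF. As $k$ grows, lists are extended only at their ends. The parents of a solution, and whether it is a leader, are fixed when it is listed. Hence no mark or candidate is ever lost.

Each member of $S$ has at most $h^2$ inner neighbors, so (R1) produces at most $(4h+7)h^2k$ marks. Rule (R2) produces at most one mark for each list entry, or $2hk$ in all. Rule (R3) produces at most $6h^4k$ marks. Each mark gives at most 17 candidates through (C1) and (C2), and (C3) gives at most $32k$ more. □

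## 4. Correctness of the Candidate Set

Throughout this section we assume that $y^{k+1}$ exists and put

$$u=y^{k+1},\qquad t=g(u).$$

Then $S=\{v:g(v)<t\}$.

We shall write $u=y+[i,j]$ with $y\in S$, and apply Lemma 2.3 at a parent $p$ of $y$. That lemma gives $\sigma_1\le t+g(p)$ or $\sigma_2\le t+g(p)$. Lemma 4.2 treats the first alternative and Lemma 4.3 the second. We begin with the fact that justifies (R3).

**LEMMA 4.1.** *Let $v_1=w+[a_1,b_1]$ and $v_2=w+[a_2,b_2]$ be distinct members of $D(w)$ with $a_1\ne b_2$ and $a_2\ne b_1$. Let $[i,j]$ be an exchange such that*

$$g(v_s)+g(w+[i,j])<t+g(w),\qquad s=1,2. \tag{4.1}$$

*Then $w+[a_r,b_s]+[i,j]\in S$ for some $r,s\in\{1,2\}$.*

PROOF. Put $c(a,b)=g(w+[a,b])$, $T=t+g(w)$, and $m=\max(g(v_1),g(v_2))$. Suppose that none of the four vectors lies in $S$. Consider (2.2) with $p=w$ and $(a,b)=(a_r,b_s)$. For every choice of $r$ and $s$ we have $\sigma_0\ge T$.

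For $r=s$, (4.1) says that $\sigma_1<T$. Hence $\sigma_2=\sigma_1$, that is,

$$c(i,b_s)+c(a_s,j)=g(v_s)+c(i,j),\qquad s=1,2.$$

Add these two equations and regroup the left-hand side. For one of the choices $(r,s)=(1,2)$ and $(r,s)=(2,1)$ we obtain

$$\sigma_2=c(i,b_s)+c(a_r,j)\le m+c(i,j)<T\le\sigma_0. \tag{4.2}$$

Fix this choice and consider $v=w+[a_r,b_s]$. Since $a_r\ne b_s$, its component $a_r$ is positive and its component $b_s$ is negative. By Lemma 3.1 it differs from $v_1$ and $v_2$.

If $v$ were better than $v_r$, it would be represented before $v_r$ in $B(w+e_{a_r})$. If it were better than $v_s$, it would be represented before $v_s$ in $A(w-e_{b_s})$. Both are impossible, because $v_r$ and $v_s$ are leaders. Hence $g(v)>m$, and

$$\sigma_1=g(v)+c(i,j)>m+c(i,j)\ge\sigma_2.$$

Together with (4.2), this contradicts Lemma 2.3. □

**LEMMA 4.2.** *Let $p$ be a parent of $y\in S$, and let $[i,j]$ be outward at $p$. If*

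$$g(y)+g(p+[i,j])\le t+g(p), \tag{4.3}$$

*then $(y,[i,j])$ is a mark.*

PROOF. Since $g(p)<g(y)$, (4.3) gives $p+[i,j]\in S$. If $y$ is an heir of $p$, rule (R1) applies.

Otherwise $y$ is a leader with at least six predecessors in $D(p)$. Consider the six nearest ones, each written as $p+[a,b]$. By Lemma 3.1, at most one has $a=j$ and at most one has $b=i$. Discard these, and let $v_1=p+[a_1,b_1]$ be one of the rest. At least three others remain. At most one of them has $b=a_1$, and at most one has $a=b_1$. We can therefore choose among them $v_2=p+[a_2,b_2]$ with $a_1\ne b_2$ and $a_2\ne b_1$.

Both $v_1$ and $v_2$ are better than $y$, so (4.3) implies (4.1) with $w=p$. By Lemma 4.1,

$$v=p+[a_r,b_s]+[i,j]\in S$$

for some $r$ and $s$. The sets $\{a_r,i\}$ and $\{b_s,j\}$ are disjoint. The vector $p$ is nonnegative on the first and nonpositive on the second. Hence $a_r,i\in\operatorname{supp}^+v$ and $b_s,j\in\operatorname{supp}^-v$.

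Apply (R3) to $v$ and these four indices. It gives $w=p$ and selects the member $v_r$ of $D(p)$. Since $y$ is one of the six members following $v_r$, the pair $(y,[i,j])$ is a mark. □

**LEMMA 4.3.** *Let $p$ be a parent of $y=p+[a,b]\in S$. Let $[i,j]$ be outward at $y$, with $i,j\notin\{a,b\}$. Suppose that $p+[i,b]$ and $p+[a,j]$ belong to $S$ and that*

$$g(p+[i,b])+g(p+[a,j])\le t+g(p). \tag{4.4}$$

*Then $y+[i,j]\in C_k$.*

PROOF. The assumptions show that $i$ occurs in $I=I(y,p)$ and that $j$ occurs in $J=J(y,p)$. If both are among the first four entries of their lists, (C3) applies.

Suppose that $i$ is not among the first four entries of $I$. Among the four entries immediately before it, choose $i'\notin\{a,b,j\}$. Then $y_{i'}=p_{i'}\ge0$ and $y_j=p_j\le0$, so $[i',j]$ is outward at both $y$ and $p$. Since $i'$ precedes $i$, (4.4) gives

$$g(p+[i',b])+g(p+[a,j])<t+g(p).$$

By Lemma 2.3, at least one of the inequalities

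$$g(y+[i',j])<t,\qquad g(y)+g(p+[i',j])<t+g(p)$$

holds. In the first case $(y,[i',j])$ is a mark by (R1), because $y$ is its own heir. In the second case it is a mark by Lemma 4.2. In either case (C2) produces $y+[i,j]$.

If $j$ is not among the first four entries of $J$, choose $j'\notin\{a,b,i\}$ among the four entries immediately before it. The same argument then applies to $[i,j']$. □

To use Lemma 4.3 we must know that both vectors in (4.4) have already been listed. This will follow from taking $y$ to be the *best* inner neighbor of $u$.

**LEMMA 4.4.** *Let $y$ be the best inner neighbor of $u$, and write $u=y+[i,j]$. If $q$ is outward at $y$ and has the form $[i',j]$ or $[i,j']$, then $g(y+q)>g(y)$.*

PROOF. By Lemma 2.1, $g(y)$ is finite. Let $v=y+[i',j]$; we may assume that $v$ is a solution. We have $v_{i'}>0$ and $\operatorname{supp}^-v=\operatorname{supp}^-u$. Lemma 2.1 gives an $l\in\operatorname{supp}^-u$ with $g(v-[i',l])<g(v)$. But $v-[i',l]=u-[i,l]$ is an inner neighbor of $u$, so its value is at least $g(y)$. The case $q=[i,j']$ follows in the same way from the second part of Lemma 2.1. □

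**THEOREM 4.5.** *Let $f$ be M-convex, and let the solutions of $P$ be ordered by (2.1). The set $C_k$ depends only on the sequence $y^1,\dots,y^k$ and has $O(k\log^4k)$ members. If $y^{k+1}$ exists and has level at least two, it belongs to $C_k$.*

PROOF. In view of Lemma 3.2, only the last assertion remains. Let $y$ be the best inner neighbor of $u$, and write $u=y+[i,j]$. Then $y\in S$ by Lemma 2.1, and $y\ne0$.

We first show that either $u\in C_k$, or $y$ has a parent $p$, with $y=p+[a,b]$, such that

- (a) $i\ne b$, $j\ne a$, and $[i,j]$ is outward at $p$;
- (b) $g(p+[i,b])\ge g(y)$ and $g(p+[a,j])\ge g(y)$.

*Case A: $y$ is a leader.* Let $p$ be its parent. Then $y_a>0>y_b$, while $y_i\ge0\ge y_j$. This gives (a). The vectors $p+[i,b]=u-[a,j]$ and $p+[a,j]=u-[i,b]$ are inner neighbors of $u$. This gives (b).

*Case B: $y$ is not a leader, and its parents come from a list $A(z)$.* Write $y=z+e_a$ with $y_a>0$; then $j\ne a$. Each parent has the form $p=z+e_b$, with $b\ne a$ and $y_b=z_b\ge0$. Also $z_i\ge0$. Moreover $i\ne b$, since otherwise $p=u-[a,j]$ would be an inner neighbor of $u$ better than $y$.

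Suppose that some parent has $b\ne j$. Then $p_i=z_i\ge0$ and $p_j=y_j\le0$, so (a) holds. The vector $p+[i,b]=u-[a,j]$ is an inner neighbor of $u$. The vector $p+[a,j]$ equals $y+[b,j]$, and $[b,j]$ is outward at $y$. Hence (b) follows from the choice of $y$ and Lemma 4.4.

Two different parents have different indices $b$. The remaining possibility is therefore that $y$ has a single parent $p$, with $b=j$. Then $p$ and $y$ are represented first and second in $A(z)$. In (2.2) we have $\sigma_1=\sigma_2$, so Lemma 2.3 gives

$$g(y)+g(p+[i,j])\le t+g(p).$$

Thus $p+[i,j]=z+e_i$ belongs to $S$. It is represented in $A(z)$ and differs from $p$. By (R2), $(y,[i,j])$ is a mark, and $u\in C_k$ by (C1).

*Case C: $y$ is not a leader, and its parents come from a list $B(z)$.* This is Case B with all signs reversed and with the roles of $(a,i)$ and $(b,j)$ interchanged.

Now let $p$ satisfy (a) and (b). In (2.2) we have $\sigma_0=t+g(p)$. If $\sigma_1\le\sigma_0$, then $(y,[i,j])$ is a mark by Lemma 4.2, and $u\in C_k$ by (C1).

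Otherwise Lemma 2.3 gives $\sigma_2\le\sigma_0<\sigma_1$, so (4.4) holds. Since $\sigma_1\ne\sigma_2$, we have $i\ne a$ and $j\ne b$. With (a), this gives $i,j\notin\{a,b\}$. By (b), each term on the left of (4.4) exceeds $g(p)$, and hence each is smaller than $t$. Both vectors therefore belong to $S$, and Lemma 4.3 shows that $u\in C_k$. □

## 5. Algorithms RANK and UPDATE

The main procedure keeps the unlisted feasible candidates in a priority queue $Q$. A dictionary $U$ prevents a vector from being inserted twice. Subroutine UPDATE receives $y^k$, extends the lists of Section 3, and returns the newly produced candidates.

```
Procedure RANK(f, x^1, K);
begin
1   y^1 ← 0; output y^1; Q ← ∅; U ← {0};
2   build a heap W of the solutions of level one;
3   for k = 1 until K − 1 do
    begin
4       X ← UPDATE(y^k);
5       if W is not empty then move its best member to X;
6       for each v in X that is not in U do
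        begin
7           add v to U;
8           if x^1 + v is feasible then insert v into Q
        end;
9       if Q is empty then stop (P has only k feasible solutions);
10      remove the best member of Q, call it y^(k+1), and output it
    end
end RANK;
```

**LEMMA 5.1.** *The first $k$ calls of UPDATE can be executed in $O(k\log^6k)$ total time and $O(k\log^5k)$ space, without access to $f$.*

PROOF. Every vector that occurs differs from a member of $S$ in at most four components. By Lemma 2.2, the sorted list of its nonzero components occupies $O(h)$ words. We store all lists in a balanced search tree under their names. There will be $O(kh^4)$ names, so one access takes $O(h^2)$ time.

When $v=y^k$ arrives, we append its entries to the lists $A$ and $B$. We then determine its parents, looking up its inner neighbors if it is a leader, and update $D$.

The rules are carried out by *joining* pairs of growing lists. Whenever an item is appended to one list of a pair, it is combined with every item already in the other. Each combination is formed exactly once.

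*Rule (R1).* Join the list of heirs of $p$ with the list of outward exchanges $q$ at $p$ such that $p+q\in S$. The latter list is kept even while $p\notin S$. A new solution extends at most three lists of the first kind and $h^2$ of the second.

*Rule (R2).* Form the mark directly when an entry is appended in the second or a later position.

*Rule (R3).* Keep two lists under each name $(w,a)$ and join them. For each of the at most $h^4$ quadruples $(a,i,b,j)$ of a new solution, append $[i,j]$ to the first list named $(w,a)$, with $w$ as in (R3). When a leader enters $D(w)$, append it to the second list named $(w,a)$ for each of its six nearest predecessors $w+[a,b']$.

*Rules (C1) and (C2).* Rule (C1) is applied whenever a mark is formed. For a list $L$ of type $A$ or $B$ and an index $i$, keep under the name $(L,i)$ the at most four entries that immediately follow $i$ in $L$. A new entry of $L$ extends at most four of these short lists. For each parent $p$ of $y$, file a new mark $(y,[i,j])$ under $(I(y,p),i)$ and under $(J(y,p),j)$. Join the filed marks with the short list of the same name.

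*Rule (C3).* Keep the first four entries of $L$ under the name $(L,*)$. File $(y,p)$ under $(I(y,p),*)$ and join. File each resulting triple $(y,p,i)$ under $(J(y,p),*)$ and join again.

By these counts and Lemma 3.2, there are $O(kh^4)$ items and combinations in all. Each takes $O(h^2)$ time and $O(h)$ space. □

**THEOREM 5.2.** *Let $f$ be M-convex, and let an optimal solution $x^1$ of $P$ be given. RANK lists the $K$ best solutions in order, as differences from $x^1$, or all feasible solutions if there are fewer than $K$. It makes $O(n^2+K\log^4K)$ comparisons, and uses $O(n^2+K\log^6K)$ further time and $O(n^2+K\log^5K)$ space.*

*If the solutions of level one are supplied on demand in the order (2.1), the terms $n^2$ can be omitted.*

PROOF. Assume that $y^1,\dots,y^k$ have been output correctly. At line 9, the queue contains only unlisted solutions. It contains every unlisted solution in $C_k$, and every unlisted one among the $k$ best solutions of level one.

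Suppose that $y^{k+1}$ exists. If it has level one, it is among those $k$ best. Otherwise it belongs to $C_k$ by Theorem 4.5. In both cases line 10 selects it. If $y^{k+1}$ does not exist, $Q$ is empty. This proves correctness.

Line 2 takes $O(n^2)$ comparisons and time. The extractions from $W$ take $O(K\log n)$, which is $O(n^2+K\log K)$. These are the only steps whose cost depends on $n$.

By Lemma 3.2, lines 6–8 handle $O(K\log^4K)$ vectors. Each needs $O(\log^2K)$ time for the dictionary and at most one feasibility test. Let $Q$ be a Fibonacci heap [8]. In the amortized sense, an insertion then takes $O(1)$ comparisons and a deletion takes $O(\log K)$. Breaking a tie by (2.1) takes $O(\log K)$ time. Lemma 5.1 accounts for the remaining work. □

RANK uses $K$ only to stop, so these bounds hold for every initial part of the output. Suppose that a comparison counts as one step. For a suitable constant $c$, we can hold back $y^k$ until step $c(n^2+k\log^6k)$. This standard buffering (see [1]) gives a worst-case delay of $O(\log^6k)$ before the $k$th solution, after $O(n^2)$ preprocessing.

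## 6. Lower Bounds and Special Cases

### 6.1 Lower bounds

A *query* is an evaluation or a comparison. It involves at most two vectors.

**THEOREM 6.1.** *Let $n,K\ge2$. Consider an algorithm that, for every M-convex instance of $P$ with $x^1$ given, lists the $K$ best solutions in order with probability at least $2/3$. It makes $\Omega(n^2+K)$ queries in the worst case.*

PROOF. Let $x^1=(1,\dots,1)$, and choose an exchange $q$ uniformly at random. Put $f(x^1)=0$, $f(x^1+q)=1$, and $f=+\infty$ elsewhere. This function is M-convex. With $m$ queries, $x^2$ is identified with probability at most $(2m+1)/(n(n-1))$. Hence $m=\Omega(n^2)$.

Next let $x^1=(K,K,0,\dots,0)$, and let the feasible vectors be $x^1+s[1,2]$ for $|s|\le K$. Give such a vector the value $s^2$ if $s\le0$ and $s^2+\delta_s$ if $s>0$, where the $\delta_s$ are independent and uniform in $\{-\tfrac14,\tfrac14\}$. The values are convex in $s$, so $f$ is M-convex. The first $K$ solutions determine $\delta_1,\dots,\delta_{\lfloor K/2\rfloor}$, and each $\delta_s$ affects only one vector. An algorithm that queries fewer than $\lfloor K/2\rfloor$ vectors therefore succeeds with probability at most $1/2$. □

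The partition method needs only the following property, which [12] established in the separable convex case.

**(E)** Under any lower and upper bounds on the variables, a feasible vector with no improving exchange is optimal. A second best solution, if there is one, can be obtained from the best by one exchange.

This property alone does not allow a cost per solution that is polylogarithmic in $K$.

**THEOREM 6.2.** *Fix $l\ge1$, and let $n$ be even and large. For some $K=\Theta(n^{l-1})$, ranking the $K$ best solutions of functions with property (E) requires $\Omega(Kn)$ queries, even if $x^1$ is given.*

PROOF. Divide the variables into $m=n/2$ pairs, and require each pair to equal $(1,0)$ or $(0,1)$. Identify a feasible vector with the set $X$ of pairs equal to $(0,1)$. Choose a hidden set $X^*$ of size $l$. Put $f(X^*)=l-\tfrac12$, and $f(X)=|X|$ for all other $X$.

Bounds on the variables restrict $X$ to an interval of the subset lattice, and $f$ is strictly increasing under inclusion. Hence (E) holds. For $K=1+\sum_{s<l}\binom ms$, the $K$th best solution is $X^*$. Finding it takes $\Omega\bigl(\binom ml\bigr)=\Omega(Kn)$ queries. □

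For $l\ge3$, this lower bound exceeds the bounds of Theorem 5.2 by a factor of nearly $n$.

### 6.2 Special cases

Theorem 5.2 excludes the cost of finding $x^1$ and the internal cost of a comparison. The first exclusion can be removed for gross substitutes valuations, and the second for nested and tree constraints.

**COROLLARY 6.3.** *For a gross substitutes valuation $v$ on $n$ items and a price vector $\pi$, the $K$ bundles $X$ of largest utility $v(X)-\pi(X)$ can be listed in order with $O(n^2+K\log^4K)$ comparisons of utilities in total.*

PROOF. Represent $X$ by its incidence vector together with the slack component $n-|X|$. By the theorem of Fujishige and Yang [9], the negative utility is an M-convex function of this vector. An optimal bundle is obtained from the empty one by repeatedly adding a best item while the utility increases (see [15]). This takes $O(n^2)$ comparisons. Now apply Theorem 5.2. □

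Let $\mathcal L$ be a laminar family of sets of variables, given as a rooted tree, and write $x(X)=\sum_{i\in X}x_i$. Consider $P$ with lower and upper bounds on $x(X)$ for $X\in\mathcal L$, and with the objective

$$\sum_{i=1}^nf_i(x_i)+\sum_{X\in\mathcal L}\alpha_X\,x(X)^2,\qquad \alpha_X\ge0, \tag{6.1}$$

where each $f_i$ is convex and can be evaluated in constant time. This is a laminar convex function, and hence it is M-convex on the feasible set [14].

**COROLLARY 6.4.** *Given an optimal solution of this problem, its $K$ best solutions can be listed in $O((n+K)\log^6(n+K))$ time, including all evaluations.*

PROOF. By adding sets with no cost and no bounds, make the tree binary, with the variables as leaves. It has $O(n)$ nodes.

Let $y$ have $d$ nonzero components. The nodes $X$ with $y(X)\ne0$ form $O(d)$ vertical paths, on each of which $y(X)$ is constant. These paths are found from lowest common ancestors. For every vertical path whose length is a power of two, tabulate the least upper and lower slacks at $x^1$, and the sums of $\alpha_X$ and of $\alpha_Xx^1(X)$. This takes $O(n\log n)$ time. The feasibility and the cost of $x^1+y$ can then be computed in $O(d\log n)$ time.

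It remains to supply the solutions of level one. The cost of $[i,j]$ is a sum along the tree path from $j$ to $i$. Moving up from $X$ contributes the cost of decreasing $x^1(X)$ by one, and moving down to $X$ contributes the cost of increasing it by one. A move that violates a bound costs $+\infty$.

Split the tree at an edge that leaves a constant fraction of the nodes on each side, and recurse on both sides. Each pair of leaves is separated by exactly one split. For a fixed split and direction, the cost of $[i,j]$, including the perturbation (2.1), is a term depending on $i$ plus a term depending on $j$.

Discard the infinite terms and sort the others, in $O(n\log^2n)$ total time. The feasible exchanges now form $O(n)$ implicit matrices with sorted rows and columns. A heap on the frontiers of these matrices delivers them in order, in $O(\log(n+K))$ time each. The last part of Theorem 5.2 completes the proof. □

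We have not determined the exact power of the logarithm in Theorem 5.2. In particular, it remains open whether $O(n^2+K)$ evaluations suffice for every M-convex function.
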